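# Linear Market Equilibria via a Single Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We give linear programs whose solutions are exactly the equilibria of a linear Fisher market with integer data and, after a change of variables, of a linear Arrow–Debreu market with integer utilities. The data appear directly as coefficients. For Fisher's model, the size of the program is linear in the length of the instance, written as a full table of fixed-width integers. The same method gives a polynomial size linear program for every rational convex program with linear constraints whose objective is a sum of logarithmic, concave quadratic and linear terms.

The main tool is a polygon inscribed in a conic that passes through every point with an $L$-bit rational parameter, yet has an extended formulation of size $O(L)$. This bound is optimal. Our construction of this size is randomized, and we give a deterministic one of size $O(L\log L)$.

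For Fisher's model we also give a second, larger program that is exact for all real data. Its size is polynomial in the number of buyers and goods alone.

## 1 Introduction

We present linear programming formulations for the linear cases of the two basic market models. In Fisher's model, buyers with fixed budgets compete for divisible goods. In the Arrow–Debreu exchange model, each agent obtains her budget by selling her own goods. In both, one seeks prices at which every agent can buy a best affordable bundle and every good is exactly sold.

These problems behave much like linear programs: their solutions are rational and can be found by primal-dual algorithms. Their known convex formulations, however, are nonlinear. Devanur, Papadimitriou, Saberi and Vazirani [5] began their study of Fisher's model from the apparent lack of a natural LP for it. They noted that none was known even for 0/1 utilities. Vazirani [22] later called a nonlinear convex program *rational* if rational data always give it an optimal solution of polynomial bit length, provided it has an optimum. He asked whether such programs can be solved in polynomial time using only an LP solver.

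We show that for the linear markets, and for the logarithmic and quadratic rational programs, one explicit LP suffices. No rounding is needed afterwards.

### 1.1 Prior results

Fisher equilibria are captured by the convex programs of Eisenberg and Gale [8] and Shmyrev [20]. The latter extends to spending constraint utilities [3]. For the exchange model there is the complementarity problem of Eaves [7], and there are the convex programs of [17, 15, 4]. Exact solutions are obtained by rounding a close approximation [15, 24] or by special purpose algorithms, some of them strongly polynomial [18, 23, 11].

Since linear programming is P-complete [6], any of these algorithms can be encoded as an LP that reads the bits of the input and simulates the computation. By a *formulation* we mean more. The numbers of the instance must themselves be coefficients, in a system that otherwise depends only on the dimensions and possibly on a bound on the bit length. To our knowledge, no polynomial size formulation was known for either model.

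The work closest to our main construction is that of Ben-Tal and Nemirovski [2]. They approximate a disc within $\varepsilon$ by a regular polygon that has an extended formulation of size $O(\log 1/\varepsilon)$. Their folding argument was developed into a general method by Kaibel and Pashkovich [16]. Hrubeš [14] obtained a similar logarithmic bound for the distance matrix of consecutive integers, which corresponds to the integer points of a parabola. These results concern equally spaced points. A generic $N$-gon needs $\Omega(\sqrt N)$ inequalities [9].

### 1.2 Contributions of this work

Our main tool is an exact counterpart of the theorem of [2], of the same order of size. We inscribe in the three-dimensional second-order cone a polyhedral cone of size $O(L)$ that contains every boundary ray whose parameter is a quotient of $L$-bit integers (Theorem 10). These rays are not equally spaced, and their parameters have a common denominator with exponentially many bits. The cone is obtained from a version of Euclid's algorithm whose steps are fixed in advance.

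Substituting this cone into conic forms of the equilibrium conditions gives the following.

- **Fisher markets with integer data.** With $n$ goods, $n'$ buyers, utilities at most $U$ and total money $M$, the equilibria are the optimal solutions of an LP of size $O(nn'\log 2U+n'\log M)$ (Theorem 13).
- **Exchange markets with integer utilities.** With $n$ agents, each owning one good, the suitably scaled equilibria correspond to the solutions of a linear system of size $O(n^2\log 2nU)$ (Theorem 15). Its variables include the squared prices. We have not seen the underlying second-order cone program in the literature.
- **Rational convex programs** with linear constraints and logarithmic, concave quadratic and linear objective terms have LPs of polynomial size (Theorem 17). So do Fisher markets with spending constraint step utilities and rational data (Theorem 18). This answers the question of [22] for these classes and for the exchange model.

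The sizes above use a randomized construction of the cone, which is carried out once for each $L$ and is independent of the market. A deterministic construction costs an extra factor of $\log L$.

These programs grow with the bit length of the data. For Fisher's linear case we show that this can be avoided. There is a linear system of size polynomial in $n$ and $n'$, with coefficients $0,\pm1,\pm u_{ij},\pm e_i$, that is exact for all real utilities and budgets (Theorem 24). It is much larger and less transparent than the first formulation.

## 2 The market models

A *linear Fisher market* has a set $A$ of $n$ goods, each in unit supply, and a set $B$ of $n'$ buyers. Buyer $i$ has budget $e_i>0$ and gets utility $u_{ij}\ge0$ from a unit of good $j$. We assume throughout that every buyer has positive utility for some good and that every good has positive utility for some buyer. Put $M=\sum_i e_i$ and $U=\max u_{ij}$.

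An allocation $x\ge0$ gives buyer $i$ the utility $v_i=\sum_j u_{ij}x_{ij}$. At prices $p>0$, a unit of utility costs her
$$\beta_i=\min\{p_j/u_{ij}: u_{ij}>0\}.$$
The pairs $(i,j)$ with $p_j=u_{ij}\beta_i$ are the *equality edges*. The pair $(p,x)$ is an *equilibrium* if:

1. $\sum_i x_{ij}=1$ for every good $j$;
2. $x$ is supported on equality edges;
3. $\sum_j p_jx_{ij}=e_i$ for every buyer $i$.

Given condition 2, condition 3 says that $\beta_iv_i=e_i$. An equilibrium exists, and its prices are unique [8]. For a set $S$ of goods and buyers, $p(S)$ denotes the total price of its goods and $e(S)$ the total budget of its buyers.

In a *linear exchange market* there are $n$ agents, and agent $i$ owns good $i$. Equilibrium is defined in the same way, with $p_i$ in place of $e_i$. Arbitrary endowments reduce to this case by splitting agents and goods [15].

The *size* of a linear system is the number of its variables and nonzero coefficients. For an integer $L\ge1$, a rational number is *$L$-short* if it equals $a/b$ for integers with $|a|,|b|\le2^L$.

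## 3 High level idea of the formulation

Let
$$C=\{(X,Y,Z): X,Y\ge0,\ XY\ge Z^2\}.$$
This is the cone of positive semidefinite matrices $\begin{pmatrix}X&Z\\Z&Y\end{pmatrix}$. Its extreme rays are spanned by the points
$$\sigma(x,y)=(x^2,y^2,xy).$$

The equilibrium conditions can be written using linear constraints and copies of $C$. An equilibrium then lies on the boundary of each copy, so an ordinary inner approximation of $C$ will usually miss it. However, it lies on a rational ray. We therefore look for an inner approximation that contains all such rays.

**Definition 1** *A polyhedral cone $K\subseteq C$ is* $L$-exact *if it contains $\sigma(x,y)$ for all integers $x,y$ with $|x|,|y|\le 2^L$. It has* size $s$ *if it is the projection of the solution set of a homogeneous linear system of size $s$.*

**Lemma 2** *An $L$-exact cone contains every $(X,Y,Z)\in C$ for which $Y>0$ and $Z/Y$ is $L$-short.*

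**Proof:** If $Z/Y=a/b$, then $(X,Y,Z)=(Y/b^2)\,\sigma(a,b)+(X-Z^2/Y)\,\sigma(1,0)$. ∎

Our program for Fisher's model is
$$
\begin{array}{lll}
\text{minimize} & \sum_j p_j\\
\text{subject to} & v_i=\sum_j u_{ij}x_{ij} & \forall i\in B\\
& \sum_i x_{ij}\le1 & \forall j\in A\\
& p_j\ge u_{ij}\beta_i,\quad x_{ij}\ge0 & \forall i\in B,\ j\in A\\
& (\beta_i,\ e_iv_i,\ e_i)\in K & \forall i\in B.
\end{array}\tag{1}
$$
With $K=C$, this is a primal-dual form of the Eisenberg–Gale program; compare the weighted complementarity conditions in [24].

**Lemma 3** *If $K\subseteq C$, every feasible solution of (1) has value at least $M$, and in a solution of value $M$ the pair $(p,x)$ is an equilibrium. If $K$ is $L$-exact, every equilibrium with $L$-short utilities $v_i$ extends to a solution of value $M$.*

**Proof:** The last constraint gives $\beta_iv_i\ge e_i$ and $\beta_i>0$, so $p>0$. Hence
$$\sum_jp_j\ \ge\ \sum_{i,j}p_jx_{ij}\ \ge\ \sum_i\beta_iv_i\ \ge\ M.\tag{2}$$
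Equality in the three places gives conditions 1, 2 and 3. Conversely, an equilibrium satisfies the constraints with $C$ in place of $K$ and has value $M$. Lemma 2 applies because $Z/Y=1/v_i$. ∎

It remains to construct small exact cones.

## 4 Folding programs

A *folding program* is a sequence $g_1,\dots,g_T$ of invertible $2\times2$ matrices. Its $t$-th step replaces a vector $w\in\mathbb R^2$ by $|g_tw|$, where absolute values are taken coordinatewise. The program *clears* $w$ if the final vector has a zero coordinate.

For a matrix $g$, let $\hat g$ be the linear map $W\mapsto gWg^{\mathsf T}$ on symmetric matrices, viewed as triples $(X,Y,Z)$. Then $\hat g\sigma(w)=\sigma(gw)$. If $g$ is invertible, $\hat g$ maps $C$ onto itself.

We associate with a program a linear system in variables $W_t=(X_t,Y_t,Z_t)$, for $0\le t\le T$. Writing $\hat g_tW_{t-1}=(X'_t,Y'_t,Z'_t)$, its constraints are
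$$X_t=X'_t,\qquad Y_t=Y'_t,\qquad -Z_t\le Z'_t\le Z_t\qquad(1\le t\le T),$$
$$X_T\ge0,\qquad Y_T\ge0,\qquad Z_T=0.$$
The *cone of the program* is the projection of the solution set onto $W_0$. Each step is a reflection relation in the sense of [2, 16].

**Lemma 4** *The cone of a program with $T$ steps has size $O(T)$, lies in $C$, and contains $\sigma(w)$ for every $w$ that the program clears.*

**Proof:** In any solution, $W_T\in C$. If $W_t\in C$, then $\hat g_tW_{t-1}\in C$ because $|Z'_t|\le Z_t$, and so $W_{t-1}\in C$. Thus $W_0\in C$.

If $w=w_0,w_1,\dots,w_T$ is a run that clears $w$, then $W_t=\sigma(w_t)$ is a solution. ∎

A nonnegative pair can be *sorted* into decreasing order by the two steps
$$(x,y)\mapsto(x+y,\ |x-y|),\qquad (s,d)\mapsto\left(\tfrac{s+d}2,\ \tfrac{s-d}2\right).$$
All our programs begin by taking absolute values and sorting. Hence it suffices to clear all integer pairs with $2^L\ge x\ge y\ge0$.

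Euclid's algorithm clears any one such pair quickly. The difficulty is that the same sequence of steps must serve all pairs, although their large quotients occur at different times.

## 5 A simple exact cone

Let $E_m$ be the program consisting of $m$ steps $(x,y)\mapsto(x,2y)$, then $m$ steps $(x,y)\mapsto(|x-y/2|,\,y/2)$, and then a sort.

**Lemma 5** *$E_m$ takes integers $x\ge y\ge0$ to integers $x'\ge y'\ge0$ with $y'\le y$ and $x'y'\le xy$. If $x\le2^my$, then $x'y'\le y^2$.*

**Proof:** Just before the sort, the pair is $(r,y)$ for an integer $r$. If $x\le 2^my$, the first coordinate stays at most the second throughout the halving steps, so $r\le y\le x$. Otherwise it stays larger than the second and never increases, so $r\le x$. All claims follow. ∎

Define $\Pi_0=E_1$, and let $\Pi_j$ run $\Pi_{j-1}$, then $E_{2^j}$, then $\Pi_{j-1}$ again. This recursion is modeled on fast gcd computation [19].

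**Lemma 6** *$\Pi_j$ takes integers $x\ge y\ge0$ to a pair $(x',y')$ with $y'^2\le2^{-2^j}xy$.*

**Proof:** For $j=0$, we have $y'=\min(y,x-y)$, which is at most $y$ and at most $x/2$.

Let $j\ge1$, and let $(x_1,y_1)$ be the pair after the first $\Pi_{j-1}$. If $x_1>2^{2^j}y_1$, Lemma 5 gives
$$y'^2\le y_1^2\le2^{-2^j}x_1y_1\le2^{-2^j}xy.$$
Otherwise $E_{2^j}$ produces $(x_2,y_2)$ with $x_2y_2\le y_1^2$. Applying the induction hypothesis twice,
$$y'^2\le2^{-2^{j-1}}x_2y_2\le2^{-2^{j-1}}y_1^2\le2^{-2^j}xy.\qquad∎$$

**Corollary 7** *An $L$-exact cone of size $O(L\log 2L)$ can be constructed deterministically in time polynomial in $L$.*

**Proof:** Take the least $j$ with $2^j>2L$. By Lemma 6, $\Pi_j$ ends with $y'^2<1$, so $y'=0$. Its length satisfies $T_j=2T_{j-1}+O(2^j)$. Apply Lemma 4. ∎

## 6 Establishing linear size

The program of Section 5 undoes each doubling of $y$. We now leave the doublings in place. Define two moves on sorted nonnegative pairs:
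$$\text{subtract: }(x,y)\mapsto\operatorname{sort}(x-y,\ y),\qquad \text{pour: }(x,y)\mapsto\operatorname{sort}(x-y,\ 2y).$$
A subtraction lowers the sum $x+y$ by $y$, and a pour preserves it. Both moves fix $(x,0)$.

A *round* with bit $b\in\{0,1\}$ consists of $1+b$ subtractions followed by one pour. A word of $T=500L$ bits thus defines a folding program with $O(L)$ steps. We will show that almost every word works.

Fix a starting pair of integers with $2^L\ge x\ge y\ge1$. Call a word *bad* if it fails to clear this pair. Under a bad word, both coordinates are positive integers throughout.

Call a round *active* if it starts with $x<5y$, and *idle* otherwise. An active round multiplies the sum by less than $5/6$. Hence a bad word has at most $4L$ active rounds. In an idle round no sort needs to exchange the coordinates, so the round acts as
$$(x,y)\mapsto(x-(2+b)y,\ 2y).\tag{3}$$
A *run* is a maximal sequence of consecutive idle rounds. Since $1\le y\le2^L$ throughout, a run has length at most $L$.

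The *pattern* of a bad word records which rounds are active and, for each of these, which of its at most three sorts exchange the coordinates. The pattern and the bit of a round together specify the round as a linear map of determinant $\pm2$. The number of patterns is at most
$$8^{4L}\sum_{i\le4L}\binom{500L}{i}\le3000^{4L}<2^{47L}.$$

The *window* of a run of length $k$ consists of the run and the next $k+6$ rounds.

**Lemma 8** *For each pattern one can select runs whose windows are pairwise disjoint and end by round $T$, and whose total length is at least $51L$.*

**Proof:** Call a run *usable* if its length is at least 6 and its window ends by round $T$. There are at most $4L+1$ runs. A run whose window is too late lies within the last $2L+5$ rounds. So the number of rounds outside usable runs is at most
$$4L+5(4L+1)+(2L+5)\le36L.$$

Scan the usable runs by decreasing length, and select a run if its window misses all windows selected so far. The window of every usable run meets a selected window that is at least as long. Hence the selected windows, each extended by its own length on both sides, cover all usable runs. The window of a usable run is at most three times as long as the run. So the selected runs have total length at least $464L/9>51L$. ∎

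Fix such a selection for each pattern.

**Lemma 9** *Two bad words that have the same pattern and agree outside the selected runs are equal.*

**Proof:** Suppose they first differ in a selected run of length $k$. Both enter it with the same pair $(x,y)$, where $y\ge1$. By (3), they leave it with pairs
$$w=(x-Ry,\ 2^ky),\qquad w'=(x-R'y,\ 2^ky).$$
Here $R=\sum_{s<k}(2+b_s)2^s$ is formed from the bits of the first word in this run, and $R'$ from those of the second. Thus $R\ne R'$, and $|\det(w,w')|\ge2^ky^2$.

The next round is active for both words, so each of $w,w'$ has coordinate sum less than $6\cdot2^ky$. Sums never increase and coordinates stay nonnegative. Therefore, at all later times, the determinant of the two pairs is less than $36\cdot4^ky^2$ in absolute value.

The next $k+6$ rounds lie in no selected run. In them the two words have the same bits and the same pattern, so they apply the same linear maps. After these rounds the determinant is at least $2^{k+6}\cdot2^ky^2=64\cdot4^ky^2$ in absolute value, a contradiction. ∎

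Hence we get:

**Theorem 10** *For a uniformly random word of $500L$ bits, the cone of the resulting program has size $O(L)$, always lies in $C$, and is $L$-exact with probability at least $1-4^{-L}$. Its coefficients come from a fixed finite set of rationals. Every linear system that projects onto an $L$-exact cone has at least $L$ inequalities.*

**Proof:** By Lemmas 8 and 9, at most $2^{T-51L}$ bad words share a pattern. So a random word is bad for a given pair with probability at most $2^{47L-51L}$. There are at most $4^L$ starting pairs. The union bound and Lemma 4 give the first claim.

The lower bound is the face counting argument of [12]. The points $\sigma(x,1)$, for $x=1,\dots,2^L$, span distinct extreme rays of $C$, and hence of any $L$-exact cone. Their preimages are distinct faces of the solution set of the system. A system with $r$ inequalities has at most $2^r$ nonempty faces. ∎

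**Corollary 11** *The cone $\{(w,t)\in\mathbb R^d\times\mathbb R:\|w\|_2\le t\}$ contains a polyhedral cone of size $O(dL)$ that includes each of its points with $t>0$ and all $w_k/t$ $L$-short.*

**Proof:** Impose $(\tau_k,t,w_k)\in K$ for each $k$, and $\sum_k\tau_k\le t$. These constraints imply $\|w\|^2\le t^2$. For a point as described, take $\tau_k=w_k^2/t$ and apply Lemma 2. ∎

## 7 The linear programs

In this section $K$ is an $L$-exact cone of size $O(L)$. The cone of Corollary 7 may be used instead, at the cost of a factor $\log 2L$ in size.

### 7.1 Fisher's model

The following bound is a variant of the one in [5].

**Lemma 12** *If the data are integers and $2^L\ge nMU^n$, all equilibrium utilities are $L$-short.*

**Proof:** Let $H$ be the component of buyer $i$ in the graph of equality edges. Then $p(H)=e(H)$. Take a tree in $H$, rooted at $i$, that contains all goods of $H$ and in which every buyer has a child. It has at most $n-1$ buyers other than $i$. Let $D$ be the product of the utilities on the edges joining these buyers to their parents.

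For a good $j\in H$, follow the tree path from $i$ to $j$. The ratio $p_j/\beta_i$ is the product of the utilities on its buyer-to-good edges, divided by the product on its good-to-buyer edges. The first product has one more factor than the second. Hence $a_j=Dp_j/\beta_i$ is a product of at most $n$ utilities. Now
$$v_i=\frac{e_i}{\beta_i}=\frac{e_i\sum_{j\in H}a_j}{e(H)\,D},$$
and both numerator and denominator are integers at most $nMU^n$. ∎

Lemmas 3 and 12 give:

**Theorem 13** *For a linear Fisher market with integer data, let $L$ be the least positive integer with $2^L\ge nMU^n$. Then (1) is a linear program of size $O(nn'\log2U+n'\log M)$, and its optimal solutions project onto exactly the set of equilibria $(p,x)$.*

### 7.2 The exchange model

Here the budgets are variables, so (1) is no longer linear. We pass to the variables $q_j=p_j^2$, $b_i=\beta_i^2$ and $z_{ij}=\beta_ip_jx_{ij}$, and consider the system
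$$
\begin{array}{ll}
q_j\ge u_{ij}^2\,b_i,\quad z_{ij}\ge0 & \forall i,j\\
\sum_iu_{ij}z_{ij}\ge q_j\ge1 & \forall j\\
(q_i,\ b_i,\ \sum_jz_{ij})\in K & \forall i.
\end{array}\tag{4}
$$
An extra variable for $u_{ij}b_i$ removes the squared coefficient, if desired.

**Lemma 14** *For every solution of (4), the prices $p_j=\sqrt{q_j}$ and the allocation $x_{ij}=u_{ij}z_{ij}/q_j$ form an equilibrium.*

**Proof:** Put $\beta_i=\sqrt{b_i}$. The constraints give
$$p_j\ge u_{ij}\beta_i,\qquad \sum_ix_{ij}\ge1,\qquad \sum_jz_{ij}\le p_i\beta_i.$$
If $\beta_i=0$, agent $i$ receives nothing. Otherwise she spends
$$\sum_jp_jx_{ij}=\sum_j\frac{u_{ij}z_{ij}}{p_j}\le\sum_j\frac{z_{ij}}{\beta_i}\le p_i.$$
Total spending is thus at most $\sum_ip_i$. It is also at least $\sum_jp_j$, so equality holds throughout. Hence every good is exactly sold, every $\beta_i$ is positive, every agent spends $p_i$, and $z_{ij}>0$ implies $p_j=u_{ij}\beta_i$. ∎

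We use two known facts. First, each agent has the same utility in all equilibria [10], [4, Corollary 2]. Second, if the utilities are integers and an equilibrium exists, then there is one in which each price is a quotient of integers at most $\Lambda=2^{n-1}(n+3)^{n+1/2}U^n$ [4, Lemma 13].

**Theorem 15** *For a linear exchange market with integer utilities, let $L=\lceil\log_2U\Lambda^2\rceil$. Then (4) is a linear system of size $O(n^2\log 2nU)$. The map of Lemma 14 takes its solution set onto the set of all equilibria with $p\ge1$. In particular, (4) is feasible iff the market has an equilibrium.*

**Proof:** Given an equilibrium with $p\ge1$, define $q$, $b$ and $z$ as above. Then $u_{ij}z_{ij}=q_jx_{ij}$, so the first two lines of (4) hold and the map returns $(p,x)$.

The triple in the third line is $\sigma(p_i,\beta_i)$, for which $Z/Y=p_i/\beta_i=v_i$. On an equality edge, $v_i=u_{ij}p_i/p_j$. By the two facts, $v_i$ is $L$-short, and Lemma 2 applies. Finally, any equilibrium can be scaled so that $p\ge1$. ∎

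**Remark 16** *Minimizing $\sum_jq_j$ over (4) yields rational prices.* Indeed, all equilibrium prices satisfy $v_ip_j\ge u_{ij}p_i$ for all $i,j$. Conversely, if $p>0$ satisfies these inequalities and $x$ is any equilibrium allocation, then $\sum_jp_jx_{ij}\ge p_i$. Summing over $i$ forces equality, so $(p,x)$ is an equilibrium. These inequalities have a least solution with $p\ge1$, and its entries are products of the rationals $u_{ij}/v_i$ along paths.

### 7.3 Logarithmic and quadratic programs

Let $e_i>0$ and $w_k>0$, and consider
$$\text{maximize }\ c^{\mathsf T}x+\sum_ie_i\log v_i-\tfrac12\sum_kw_ks_k^2\quad\text{subject to}\quad Gx\le b,\ \ v=Vx-d,\ \ s=Rx.\tag{5}$$
This includes Eisenberg–Gale programs and Nash bargaining over polyhedra. It also includes convex quadratic programs with rational data, since Gaussian elimination writes their quadratic forms as weighted sums of squares.

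With $W=\operatorname{diag}(w)$, our LP is
$$
\begin{array}{ll}
\text{minimize} & b^{\mathsf T}p-c^{\mathsf T}x-d^{\mathsf T}\beta+\sum_kw_k\tau_k-\sum_ie_i\\
\text{subject to} & Gx\le b,\quad v=Vx-d,\quad s=Rx\\
& G^{\mathsf T}p=c+V^{\mathsf T}\beta-R^{\mathsf T}Ws,\quad p\ge0\\
& (\beta_i,\ e_iv_i,\ e_i)\in K\quad\forall i,\qquad(\tau_k,\ 1,\ s_k)\in K\quad\forall k.
\end{array}\tag{6}
$$

**Theorem 17** *Suppose (5) has an optimal solution in which all $v_i$ and $s_k$ are $L$-short. Then (6) has value $0$, and its optimal solutions project onto exactly the optimal solutions of (5). In particular, every rational convex program of the form (5) has a formulation of polynomial size.*

**Proof:** Multiply the equation for $G^{\mathsf T}p$ by $x$. This shows that the objective of (6) equals
$$p^{\mathsf T}(b-Gx)+\sum_i(\beta_iv_i-e_i)+\sum_kw_k(\tau_k-s_k^2).$$
Since $K\subseteq C$, we have $v>0$ and every term is nonnegative. If all terms vanish, then $x$ and $p$ satisfy the KKT conditions of (5), so $x$ is optimal.

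Conversely, let $x$ be optimal. By strict concavity, all optimal solutions have the same $v$ and $s$, so these are $L$-short. The constraints of (5) are linear, so KKT multipliers $p$ exist. Put $\beta_i=e_i/v_i$ and $\tau_k=s_k^2$. By Lemma 2, this is a solution of (6) of value $0$.

For a rational convex program, a value of $L$ polynomial in the input length suffices. If (5) has no optimum, the first paragraph shows that (6) has no solution of value $0$. ∎

### 7.4 Spending constraint utilities

In this extension of Fisher's model [21], each buyer has a set of *segments*. A segment $a$ belongs to a buyer $i$ and a good $j$. It lets her spend $f_a\in[0,c_a]$ on $j$, at utility $u_a$ per unit of the good, where $c_a,u_a>0$. We assume that every good has a segment and that each buyer's capacities $c_a$ add up to more than her budget.

An equilibrium has $p>0$, $\sum_{a\in i}f_a=e_i$ and $\sum_{a\in j}f_a=p_j$, and each buyer fills her best segments first. The last condition means that, for some $\beta_i>0$,
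$$u_a\beta_i>p_j\ \Rightarrow\ f_a=c_a,\qquad u_a\beta_i<p_j\ \Rightarrow\ f_a=0.\tag{7}$$
For rational data, the equilibrium prices are unique rationals of polynomial length [21]. Consider the system
$$
\begin{array}{ll}
0\le z_a\le c_a\beta_i,\qquad g_a\le u_az_a,\qquad g_a\le c_ap_j-u_a(c_a\beta_i-z_a) & \forall a\\
\sum_{a\in i}z_a\le e_i\beta_i & \forall i\\
p_j\ge0,\qquad(\sum_{a\in j}g_a,\ 1,\ p_j)\in K & \forall j\\
\sum_jp_j=M.
\end{array}\tag{8}
$$

**Theorem 18** *Every solution of (8) gives an equilibrium, with $f_a=z_a/\beta_i$. Every equilibrium with $L$-short prices arises in this way.*

**Proof:** If $\beta_i=0$, put $f_a=0$ on the segments of $i$; for these, $g_a\le0$. If $\beta_i>0$, the two bounds on $g_a$ read
$$g_a\le f_ap_j-\max\{f_a(p_j-u_a\beta_i),\ (c_a-f_a)(u_a\beta_i-p_j)\}.$$
The maximum is nonnegative, and it vanishes iff (7) holds.

Thus $p_j^2\le\sum_{a\in j}g_a\le p_j\sum_{a\in j}f_a$, so $p_j\le\sum_{a\in j}f_a$. Summing over $j$ gives $M\le\sum_af_a\le M$. Hence all budgets are spent, $\beta>0$, $p_j=\sum_{a\in j}f_a$, and every maximum vanishes. By (7), no price is zero.

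Conversely, given an equilibrium, take $z_a=f_a\beta_i$ and $g_a=f_ap_j$, and apply Lemma 2. ∎

## 8 Fisher markets with real data

No polyhedral cone contains all extreme rays of $C$ while lying in $C$. A formulation whose size is independent of the numbers therefore needs a different idea.

We first give a procedure that discovers equality edges in phases, following the strategy of [18, 23, 11]. The first LP of a phase is analogous to the one in [11]. The second is a piecewise linear approximation, as in [13]. The feature we need is that a phase passes only a set of edges to the next one. This allows all phases to be placed in one linear system.

### 8.1 Finding equality edges

Let $p^*,\beta^*,v^*,x^*$ describe an equilibrium, and put $N=n+n'$. In this section, equality edges are those of $p^*$.

Whenever $p_j\ge u_{ij}\beta_i$ for all $i,j$, we write $r_j=p_j/p_j^*$ for goods and $r_i=\beta_i/\beta_i^*$ for buyers. An *upper set* is a set of the form $\{r>\theta\}$ or $\{r\ge\theta\}$. On an equality edge, $r_j\ge r_i$. So under $x^*$ the buyers of an upper set $S$ buy only goods in $S$. Writing $\bar S$ for the complement, we get
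$$p^*(S)\ge e(S),\qquad p^*(\bar S)\le e(\bar S).\tag{9}$$

A phase starts with a set $F$ of equality edges, initially empty. Let $\chi_{ij}$ be its indicator. Consider variables $p,\beta\ge0$ and free variables $f_{ij}$, subject to
$$p_j\ge u_{ij}\beta_i,\qquad\chi_{ij}(p_j-u_{ij}\beta_i)=0.$$
Define the error
$$\varepsilon=\sum_i\Big|e_i-\sum_j\chi_{ij}f_{ij}\Big|+\sum_j\Big|p_j-\sum_i\chi_{ij}f_{ij}\Big|.$$
For fixed $p$, its minimum over $f$ is $\sum_H|p(H)-e(H)|$, where $H$ ranges over the components of $(A\cup B,F)$. The pair $(p^*,\beta^*)$ is feasible. The phase computes the LP values
$$\Delta=\min\varepsilon,\qquad h_j=\min(p_j+\varepsilon),\qquad\alpha_i=\max_j u_{ij}/h_j.$$

**Lemma 19** *We have $p_j^*\le h_j\le p_j^*+2\Delta$ and $e_i\alpha_i\le v_i^*\le(e_i+2n\Delta)\alpha_i$.*

**Proof:** In a feasible solution, $r$ is constant on each component. So $S=\{r>1\}$ and $S'=\{r<1\}$ are unions of components. By (9),
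$$\|p-p^*\|_1\le p(S)-e(S)+e(S')-p(S')\le\varepsilon.$$
This gives the bounds on $h_j$. It also gives $\alpha_i\le1/\beta_i^*=v_i^*/e_i$.

Buyer $i$ spends at least $e_i/n$ on some good $j$. For this good, $h_j\le p_j^*(1+2n\Delta/e_i)$. Hence $\alpha_i\ge u_{ij}/h_j\ge v_i^*/(e_i+2n\Delta)$. ∎

Let $Q=4N^7$ and $\eta=2n\Delta/Q$. The second LP is
$$
\begin{array}{ll}
\text{maximize} & \sum_i\sum_{k=0}^Q\dfrac{e_i}{e_i+k\eta}\,y_{ik}\\
\text{subject to} & \sum_ju_{ij}x_{ij}\ge\alpha_i\big(e_i+\sum_ky_{ik}\big)\quad\forall i\\
& \sum_ix_{ij}\le1\quad\forall j\\
& x,y\ge0,\qquad y_{ik}\le\eta\ \text{ for }k<Q.
\end{array}\tag{10}
$$
It is bounded, and $(x^*,0)$ is feasible. Put $\gamma_{ik}=e_i/((e_i+k\eta)\alpha_i)$. By Lemma 19, $0<\gamma_{iQ}\le\beta_i^*$.

**Lemma 20** *Let $x$ be optimal in (10), and let $m_i=\sum_jp_j^*x_{ij}$. Then all goods are fully allocated, and $|m(I)-e(I)|\le n'\eta$ for every set $I$ of buyers. If $(i,j)$ is not an equality edge, then $p_j^*x_{ij}\le n'\eta$.*

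**Proof:** Let $\beta_i$ and $p_j$ be optimal dual variables for the first two lines of constraints. Dual feasibility gives $\beta_i\ge\gamma_{iQ}>0$ and $p_j\ge u_{ij}\beta_i$, so $p>0$ and both lines hold with equality. Complementary slackness also gives:

- $y_{ik}=\eta$ if $\gamma_{ik}>\beta_i$, and $y_{ik}=0$ if $\gamma_{ik}<\beta_i$;
- if $x_{ij}>0$, then $p_j=u_{ij}\beta_i$, so $r_j\le r_i$, with equality only on an equality edge.

Fix $i$, and let $\kappa\le Q$ be the least $k$ with $(e_i+k\eta)\alpha_i\ge v_i^*$. Then $\gamma_{ik}>\beta_i^*$ iff $k<\kappa$. If $r_i\le1$, then $y_{ik}=\eta$ for all $k<\kappa$, so $v_i\ge v_i^*$. If $r_i>1$, then $y_{ik}=0$ for all $k\ge\kappa$, so $v_i\le v_i^*+\eta\alpha_i$. If in addition $v_i>v_i^*$, some $y_{ik}$ is positive, so $\beta_i\le1/\alpha_i$. Thus $\beta_i(v_i-v_i^*)\le\eta$ whenever $r_i>1$.

Let $S=\{r>1\}$. Under $x$, the goods of $S$ go only to buyers of $S$. Under $x^*$, the buyers of $S$ get only goods of $S$. Hence
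$$\sum_{i\in S}\beta_iv_i\ge p(S)\ge\sum_{i\in S}\beta_iv_i^*.$$
Since $m_i\ge\beta_i^*v_i$ and $e_i=\beta_i^*v_i^*$, it follows that
$$\sum_{i\in B}(e_i-m_i)^+\le\sum_{i\in S}\beta_i(v_i^*-v_i)^+\le\sum_{i\in S}\beta_i(v_i-v_i^*)^+\le n'\eta.$$
As $\sum_im_i=M$, this proves the bound for every $I$.

Finally, let $x_{ij}>0$ on a pair that is not an equality edge, so that $r_j<r_i$. The set $J=\{r\le r_j\}$ contains $j$ but not $i$, and under $x$ its buyers get only its goods. By (9),
$$m(J)\le p^*(J)-p_j^*x_{ij}\le e(J)-p_j^*x_{ij}.$$
Hence $p_j^*x_{ij}\le n'\eta$. ∎

Let $\bar x_{ij}$ be the largest value of $x_{ij}$ among the optimal solutions of (10). The phase adds to $F$ every pair for which
$$\varphi_{ij}=\gamma_{iQ}\,u_{ij}\,\bar x_{ij}-n'\eta>0.$$

**Lemma 21** *Only equality edges are added. After $N-1$ phases, $F$ has $\Delta=0$.*

**Proof:** The first claim follows from Lemma 20, since $\gamma_{iQ}u_{ij}\le p_j^*$.

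Suppose $\Delta>0$. Since $nn'\le N^2/4$, we have $n'\eta\le\Delta/(8N^5)$. Let $x$ be optimal in (10). We have $\sum_H|p^*(H)-e(H)|\ge\Delta$, and Lemma 20 gives $\sum_H|m(H)-e(H)|\le2n'\eta$. Therefore $\sum_H|p^*(H)-m(H)|\ge\Delta/2$.

The last sum is at most twice the total of $p_j^*x_{ij}$ over pairs joining different components. So one such pair has $p_j^*x_{ij}\ge\Delta/N^2$. By Lemma 20, it is an equality edge, and $e_i\ge m_i-n'\eta\ge\Delta/(2N^2)$. Hence
$$\gamma_{iQ}u_{ij}x_{ij}\ge\frac{e_i}{e_i+2n\Delta}\,p_j^*x_{ij}\ge\frac1{4N^3}\cdot\frac\Delta{N^2}>n'\eta.$$
The pair is added, and the number of components drops.

If there is only one component, then $\Delta=0$. Once $\Delta=0$, the proof of Lemma 19 shows that $p^*(H)=e(H)$ for every component. This remains true as $F$ grows. ∎

### 8.2 Placing all phases in one system

Fix $n$ and $n'$. A *template* is a linear system whose coefficients and right hand sides are among $0,\pm1,\pm u_{ij},\pm e_i$. A *multiplier* for a real function $\varphi$ of the market is a homogeneous template with two distinguished variables $w,w'$, whose solution set projects, for every market, onto the line $w'=\varphi w$.

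A function that has a multiplier can be used as a coefficient, at the cost of one fresh copy of the multiplier per occurrence. Multipliers for sums, differences and products are immediate. Exchanging $w$ and $w'$ gives the reciprocal of a function that is never zero.

The next two lemmas rest on LP duality and on homogenization, as in disjunctive programming [1].

**Lemma 22** *Suppose $\varphi=\max\{c^{\mathsf T}x:Gx\le b\}$ is finite for every market, and the entries of $G,b,c$ have multipliers of total size $s$. Then $\varphi$ has a multiplier of size $O(s)$.*

**Proof:** Impose
$$w\ge0,\qquad Gx\le bw,\qquad G^{\mathsf T}y=cw,\qquad y\ge0,\qquad b^{\mathsf T}y\le w'\le c^{\mathsf T}x.$$
Let $x^0,y^0$ be optimal primal and dual solutions. Then $c^{\mathsf T}x=(y^0)^{\mathsf T}Gx\le\varphi w$ and $b^{\mathsf T}y\ge y^{\mathsf T}Gx^0=\varphi w$. So $w'=\varphi w$, and $(wx^0,wy^0)$ realizes this value. The difference of two copies handles $w$ of either sign. ∎

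Nesting this construction through all phases would give exponential size. However, a function with values 0 and 1 can be shared among all its occurrences.

**Lemma 23** *Let $\varphi$ have a multiplier of size $s$, and let $\chi$ be the indicator of $\varphi>0$. Any $k$ equations $w'_l=\chi w_l$ can be imposed together by a homogeneous template of size $O(s+k)$.*

**Proof:** Take variables $\lambda_0,\lambda_1,a\ge0$ with $\lambda_1\le\varphi a$ and $\varphi\lambda_0\le0$. If $\varphi>0$, then $\lambda_0=0$ and $\lambda_1$ can be arbitrarily large. Otherwise $\lambda_1=0$ and $\lambda_0$ can be arbitrarily large. Now impose $|w'_l|\le\lambda_1$ and $|w_l-w'_l|\le\lambda_0$ for every $l$. ∎

Hence we get:

**Theorem 24** *Given $n$ and $n'$, one can construct in time polynomial in $n+n'$ a template with the following property. For every linear Fisher market with $n$ goods, $n'$ buyers and real data, its solution set projects onto exactly the set of equilibria $(p,x)$.*

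**Proof:** First treat the indicators $\chi_{ij}$ at the start of a phase as permitted coefficients. The quantities $\Delta$, $h_j$, $\alpha_i$, the value of (10), $\bar x_{ij}$ and $\max(\varphi_{ij},\chi_{ij})$ are obtained from them by a constant number of levels of polynomial size LPs and arithmetic expressions. By Lemma 22, they have multipliers of polynomial size. The indicator for the next phase is that of $\max(\varphi_{ij},\chi_{ij})>0$.

Compute $h$ and $\alpha$ from the set $F$ reached after $N-1$ phases. By Lemmas 19 and 21, $h=p^*$ and $\alpha_i=1/\beta_i^*$. By (2), the equilibria are exactly the solutions of
$$p_j=h_j,\qquad x\ge0,\qquad\sum_ix_{ij}\le1,\qquad\sum_ju_{ij}x_{ij}\ge e_i\alpha_i.$$
Express $h_j$ and $e_i\alpha_i$ by their multipliers, with $w=1$.

Now eliminate the indicators by Lemma 23, from the last phase to the first. Each elimination preserves the projection onto the existing variables. It introduces two copies of one multiplier per pair $(i,j)$, and these involve only the indicators of the preceding phase. It also adds a constant number of constraints per occurrence of an eliminated indicator. So each phase contributes a fixed polynomial to the size. The initial indicators are $0$. ∎

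## 9 Discussion

Our results concern formulations, and we do not claim a faster algorithm for either model. Several questions remain.

Program (1) is small and transparent but grows with the bit length. The system of Theorem 24 does not, but it encodes a procedure. Is there one formulation with both advantages? We also do not know whether Theorem 24 extends to the exchange model.

Theorem 10 uses a random word. An explicit word with the same property would remove the logarithmic factor from our deterministic constructions.

Finally, the definition of a rational convex program in [22] allows arbitrary convex objectives and constraints. Our method applies when the optimality conditions can be written with second-order cones that the optimum meets at short rational points. It would be interesting to find a natural rational convex program for which this is impossible.

## References

[1] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

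[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

[3] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *Proceedings of ACM EC*, 2011.

[4] N. R. Devanur, J. Garg, and L. A. Végh. A rational convex program for linear Arrow-Debreu markets. *ACM Transactions on Economics and Computation*, 5(1), 2016. Statement numbers refer to arXiv:1307.8037.

[5] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

[6] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[7] B. C. Eaves. A finite algorithm for the linear exchange model. *Journal of Mathematical Economics*, 3(2):197–203, 1976.

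[8] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30:165–168, 1959.

[9] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48(3):658–668, 2012.

[10] D. Gale. The linear exchange model. *Journal of Mathematical Economics*, 3(2):205–209, 1976.

[11] J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. In *Proceedings of STOC*, 2019.

[12] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[13] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

[14] P. Hrubeš. On the nonnegative rank of distance matrices. *Information Processing Letters*, 112:457–461, 2012.

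[15] K. Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. *SIAM Journal on Computing*, 37(1):303–318, 2007.

[16] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO*, 2011.

[17] E. I. Nenakov and M. E. Primak. One algorithm for finding solutions of the Arrow-Debreu model. *Kibernetica*, 3:127–128, 1983.

[18] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proceedings of STOC*, 2010.

[19] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1:139–144, 1971.

[20] V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3(4):505–518, 2009.

[21] V. V. Vazirani. Spending constraint utilities with applications to the Adwords market. *Mathematics of Operations Research*, 35(2), 2010.

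[22] V. V. Vazirani. The notion of a rational convex program, and an algorithm for the Arrow-Debreu Nash bargaining game. *Journal of the ACM*, 59(2), 2012. Preliminary version: arXiv:1010.4280.

[23] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5), 2016.

[24] Y. Ye. A path to the Arrow-Debreu competitive market equilibrium. *Mathematical Programming*, 111:315–348, 2008.
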